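\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Finding the Variance\\
  of the Multibatch Method\\
  using Three Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note is concerned with the noise in the Multibatch method of
  Tadmor et al., which estimates the gradient of a metric learning
  objective from all the pairs among $k$ of the $m$ training examples.
  We give a short proof of their variance theorem. Multiplied by
  $\binom{k}{2}$, the variance is a quadratic polynomial in $k$, and
  its values at $k=2$, $k=m-1$ and $k=m$ can be read off from the
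  definitions. Interpolation then gives the variance exactly, and with
  it the bound $2\sigma^2/(k^2-k)+4\tau^2/k$. Here $\sigma^2$ is the
  variance of the gradient of one pair, and $\tau^2$ is the variance of
  the mean gradient of the pairs containing one example. The theorem
  was originally stated without the factor $2$. We show that it is
  false in that form, and that $2$ is the best possible constant for
  every $k$.
\end{abstract}

\section{Introduction}

When a network is trained on pairs of images, embedding the images is
expensive and comparing the embeddings is cheap. The Multibatch method
of Tadmor, Wexler, Rosenwein, Shalev-Shwartz and
Shashua~\cite{tadmor2016} therefore embeds $k$ random images and uses
every pair among them. The main theorem of~\cite{tadmor2016} says that
the resulting gradient is unbiased, and bounds its variance by a term of
order $1/k^2$ plus a term of order $1/k$. The second term is small when
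all examples have about the same mean gradient.

In statistical language, the estimator is a $U$-statistic of degree two
sampled without replacement from a finite population~\cite{nandi1963};
see~\cite{clemencon2016,davy2026} for such estimators in pairwise
learning. There are two established routes to its variance. The first
goes back to Hoeffding~\cite{hoeffding1948} for independent samples. One
sorts pairs of pairs by their overlap, counts each class, and evaluates
or bounds the covariance in each class. This is the route
of~\cite{tadmor2016}, where two of the classes are handled through an
auxiliary inequality. It takes care, because without replacement even
disjoint pairs are correlated. The second route is the orthogonal
decomposition for finite populations~\cite{zhao1990,bloznelis2001}. One
splits the statistic into a linear part and a degenerate part, proves
that they are uncorrelated, and computes the variance of each.

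Our goal is a proof that needs neither computation. The idea is to treat
the batch size as a variable. The normalized variance is a quadratic in
$k$, so three batch sizes determine it, and three easy ones are at hand:
a single pair, the whole training set, and the whole set less one
example. The first gives the $1/k^2$ term, the second has no variance,
and the third gives the $1/k$ term. No covariance is evaluated, no
overlap class is counted, and no decomposition or auxiliary lemma is
used.

The exact formula that comes out is equivalent to the classical
one~\cite{zhao1990,bloznelis2001}. Our contribution is its derivation,
which we have not seen elsewhere, together with the correction of a
constant in~\cite{tadmor2016}. The ingredients are old. That a polynomial
averaged over the subsets of size $k$ becomes a polynomial in $k$ is the
symmetrization principle of Minsky and Papert~\cite{minsky1969}.
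Settling the form of a sampling moment first, and its coefficients from
special cases afterwards, is in the spirit of Tukey~\cite{tukey1950}.
The proof below is self-contained and relies on no cited result.

\section{Learning from Pairs}
\label{sec:setting}

We keep the setting of~\cite{tadmor2016}. There are $m$ labeled examples
$x_1,\ldots,x_m$, with $y_{ij}=1$ if $x_i$ and $x_j$ have the same label
and $y_{ij}=-1$ otherwise. The parameter $z=(w,\theta)$ consists of the
weights of an embedding $f_w$ and a threshold. The loss of a pair and the
objective are
\[
  \ell_{i,j}(z)=\Bigl(1-y_{ij}\bigl(\theta-\|f_w(x_i)-f_w(x_j)\|^2\bigr)\Bigr)_+ ,
  \qquad
  L(z)=\E_{i\neq j}\ell_{i,j}(z) ~,
\]
where expectations over indices are uniform. Since
$\ell_{i,j}=\ell_{j,i}$, we may work with unordered pairs $e=\{i,j\}$.
This symmetry is the only property of the loss used in the proof of the
theorem. Where a loss is not differentiable, fix any vector as the
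gradient of that unordered pair, and read the gradient of an average as
the average of the gradients.

Fix $z$. The centered gradient of a pair, and its mean over the pairs
containing a given example, are
\[
  A_{\{i,j\}}=\nabla\ell_{i,j}(z)-\nabla L(z),
  \qquad
  \bar A_i=\frac{1}{m-1}\sum_{e\ni i}A_e ~.
\]
By the definition of $L$ we have $\sum_e A_e=0$. The theorem involves the
two quantities
\[
  \sigma^2=\E_e\|A_e\|^2 ,
  \qquad
  \tau^2=\E_i\|\bar A_i\|^2 ~.
\]
In~\cite{tadmor2016}, $\tau^2$ is written in coordinates, as
$\sum_r\E_i(\bar A_i^{(r)})^2$. It can vanish while $\sigma^2$ does not,
a fact we will need only to show that our constant is optimal.

\begin{claim}\label{claim:example}
  For every even $m\ge4$ there are a training set, an embedding and a
  point $z$ with $\tau^2=0$ and $\sigma^2=1-1/(m-1)^2$.
\end{claim}
\begin{proof}
  Take two identities with $m/2$ examples each, let $f_w(x)=wx$ with
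  $w\in\reals$, and let $z=(0,0)$. Every hinge is active near $z$, so
  $\nabla\ell_{i,j}(z)=(0,-y_{ij})$. Each example has $m/2-1$ partners
  with its own label and $m/2$ with the other, hence
  $\E_{j\neq i}y_{ij}=-1/(m-1)$ for every $i$. Thus every $\bar A_i$ is
  zero, and $\sigma^2$ is the variance of a random sign with mean
  $-1/(m-1)$.
\end{proof}

\section{The Variance of the Estimator}
\label{sec:main}

We now recall the estimator and state the result. The training set and
$z$ stay fixed, and only the batch size varies.

\begin{definition}[Multibatch estimator~\cite{tadmor2016}]
  Let $2\le k\le m$, let $\pi$ be a uniformly random permutation of
  $[m]$, and put
  \[
    L_\pi(z)=\frac{1}{k^2-k}\sum_{i\neq j\in[k]}\ell_{\pi(i),\pi(j)}(z) ~.
  \]
  The estimator is $\nabla L_\pi(z)$, and we write
  $V(k)=\E_\pi\|\nabla L_\pi(z)-\nabla L(z)\|^2$.
\end{definition}

\begin{theorem}\label{thm:main}
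  For all $2\le k\le m$:
  \begin{itemize}
  \item $\E_\pi[\nabla L_\pi(z)]=\nabla L(z)$.
  \item The variance satisfies
    \begin{equation}\label{eq:bound}
      V(k)\le\frac{2}{k^2-k}\,\sigma^2+\frac{4}{k}\,\tau^2 ~.
    \end{equation}
  \item More precisely, if $m\ge4$ then
    \begin{equation}\label{eq:exact}
      V(k)=\frac{2\alpha}{k^2-k}\,\sigma^2+\frac{4\beta}{k}\,\tau^2 ~,
    \end{equation}
    where
    \[
      \alpha=\frac{(m-k)(m-k-1)}{(m-2)(m-3)},
      \qquad
      \beta=\frac{m-k}{m-3}\cdot\frac{(k-2)(m-1)}{(k-1)(m-2)} ~.
    \]
  \end{itemize}
\end{theorem}

Appendix~\ref{sec:proof} contains the proof. The bound
\eqref{eq:bound} has the same hypotheses, the same two quantities and
the same rates as Theorem~1 of~\cite{tadmor2016}, with the explicit
coefficient $4/k$ in place of $O(1/k)$. In particular, the variance is
$O(\sigma^2/k^2)$ as soon as $\tau^2=O(\sigma^2/k)$. The one other
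difference is the factor $2$ in the first term, which we show next to be
necessary.

\section{An Example with Two Identities}
\label{sec:example}

With a name given to its hidden constant, the inequality printed
in~\cite{tadmor2016} is
\begin{equation}\label{eq:printed}
  V(k)\le\frac{1}{k^2-k}\,\sigma^2+\frac{C}{k}\,\tau^2 ~.
\end{equation}
It fails on the training set of Claim~\ref{claim:example}, whatever $C$
is. Already at $k=2$, the left side is $\sigma^2$ and the right side is
$\sigma^2/2$. Larger batches do not help: Eq.~\eqref{eq:exact} gives
$V(k)=2\alpha\sigma^2/(k^2-k)$, and $\alpha\to1$ as $m\to\infty$. So there
is no $k$ for which the $2$ in \eqref{eq:bound} can be replaced by a
smaller constant.

For a check by hand, take $m=8$ and $k=3$. The batch mean of $y_{ij}$ is
$1$ with probability $\frac17$ and $-\frac13$ otherwise. Hence
$V(3)=\frac17+\frac67\cdot\frac19-\frac1{49}=\frac{32}{147}$, in agreement
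with \eqref{eq:exact}, whereas \eqref{eq:printed} allows only
$\frac{24}{147}$.

Two steps of the argument in~\cite{tadmor2016} are affected. Its
partition of the index quadruples $(i,j,s,t)$ leaves out those with $i=t$
or $j=s$, and among these the case $(s,t)=(j,i)$ doubles the diagonal
term. It also discards the contribution of disjoint pairs as
non-positive. But if $\tau=0$, the vectors $A_{e'}$ with $e'$ disjoint
from $e=\{i,j\}$ sum to $A_e-(m-1)(\bar A_i+\bar A_j)=A_e$. The mean of
$A_e\cdot A_{e'}$ over disjoint pairs is then
$\sigma^2/\binom{m-2}{2}$, which is positive in our example.

Since \eqref{eq:exact} is an identity, it also recovers
\eqref{eq:printed} in every case where that inequality is true. For
$m\ge4$, these are exactly the cases in which
\[
  (2\alpha-1)\,\sigma^2\le(C-4\beta)(k-1)\,\tau^2 ~.
\]
For instance, if $\tau>0$ and the hidden constant may depend on the data,
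then \eqref{eq:printed} holds for all $k$ with $C=4+\sigma^2/\tau^2$.

\section{Summary}

The variance of the Multibatch estimator at any batch size is determined
by its variance on one pair, on all examples but one, and on all
examples. This proves the theorem of~\cite{tadmor2016}, with its first
constant corrected to the optimal value and its second made explicit. It
also explains the two quantities in the bound: $\sigma^2$ is the
single-pair variance, and $\tau^2$ is the leave-one-out variance,
rescaled.

\newpage
\appendix
\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The batch $S=\{\pi(1),\ldots,\pi(k)\}$ is a uniform $k$-subset of $[m]$,
and
\[
  \nabla L_\pi(z)-\nabla L(z)=\binom{k}{2}^{-1}\sum_{e\subseteq S}A_e ~.
\]
All pairs are equally likely to lie in $S$ and $\sum_eA_e=0$, so the
estimator is unbiased.

For the variance, put $Q(k)=\binom{k}{2}V(k)$. Expanding the square,
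\[
  Q(k)=\binom{k}{2}^{-1}\E\Bigl\|\sum_{e\subseteq S}A_e\Bigr\|^2
      =\sum_{e,e'}(A_e\cdot A_{e'})\,
       \frac{\Pr[e\cup e'\subseteq S]}{\binom{k}{2}} ~.
\]
The set $e\cup e'$ has $r\in\{2,3,4\}$ elements, so it lies in $S$ with
probability
\[
  \frac{k(k-1)\cdots(k-r+1)}{m(m-1)\cdots(m-r+1)} ~,
\]
a formula that correctly gives zero when $r>k$. The factor $k(k-1)$
cancels against $\binom{k}{2}$. Hence, on $2\le k\le m$, the function $Q$
is a polynomial in $k$ of degree at most two. We know three of its
values:
\begin{itemize}
\item For $k=2$: the batch is one uniform pair, so $Q(2)=\sigma^2$.
\item For $k=m$: the batch contains every pair, so $Q(m)=0$.
\item For $k=m-1\ge2$: the batch omits one uniform example $i$, so
  $\sum_{e\subseteq S}A_e=-\sum_{e\ni i}A_e=-(m-1)\bar A_i$ and
  $Q(m-1)=\frac{2(m-1)}{m-2}\,\tau^2$.
\end{itemize}
If $m\ge4$ the three points are distinct, and therefore
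\[
  Q(k)=\frac{(m-k)(m-k-1)}{(m-2)(m-3)}\,\sigma^2
      +\frac{(k-2)(m-k)}{m-3}\cdot\frac{2(m-1)}{m-2}\,\tau^2 ~,
\]
since both sides have degree at most two and agree at these points.
Dividing by $\binom{k}{2}$ gives \eqref{eq:exact}.

The bound \eqref{eq:bound} holds at $k=2$ and $k=m$ by the first two
values above. In the remaining range $3\le k<m$ we have $m\ge4$, and
\eqref{eq:exact} applies. There $\alpha\le1$ as $k\ge2$, and $\beta\le1$
as $m-k\le m-3$ and $\frac{k-2}{k-1}\le\frac{m-2}{m-1}$.
\hfill\rule{1.5ex}{1.5ex}

\end{document}
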